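# The Least Wasteful Imbalance Penalty in a Mean Field Model of Electricity Production

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power system needs total production to follow demand, but imbalances are charged to individual producers, who then ramp their plants against weather fluctuations that would have canceled in the aggregate. We determine how much of this waste is unavoidable in the mean field model of Carmona, Dayanıklı and Laurière. Renewable capacity is fixed, the fuel cost is a Gaussian curve known to the producers but not to the regulator, and the penalty may be any functional of the producer's own output path. For a Brownian cost curve, we prove that the least waste compatible with an aggregate mismatch $\varepsilon$ is asymptotic to an explicit constant times $\varepsilon^{-2/5}$, whether the producers compete or cooperate. The original penalty of the model gives $\varepsilon^{-1/2}$. When the irradiance is Brownian and the carbon tax is linear, we show that no convex penalty which is additive in time improves on the exponent $1/2$. In that case we also find the sharp threshold on price impact below which quadratic penalties are exactly optimal for every tolerance and noise level.

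## 1 Introduction

Power systems are expected to absorb growing amounts of wind and solar generation without becoming less reliable. Geography helps, since the weather at distant sites partly cancels in the total output. Imbalance charges can undo this benefit. A producer who pays for its own deviations ramps a thermal plant to offset a passing cloud, even while another producer is ramping in the opposite direction.

The model of Carmona, Dayanıklı and Laurière [8] displays this tension in a pure form. The weather noises are independent, so they disappear from the average production $\bar Q$. The regulator suffers from the aggregate mismatch $\int|\bar Q_t-D_t|^2dt$ with the demand $D$. Its instrument, however, is a penalty $c_2\int|Q_t-D_t|^2dt$ on the mismatch of each producer. *Could a better penalty keep the aggregate on target and leave the individual noise alone?* One might try a tolerance band, or net the imbalances over a month, or use a more elaborate function of the meter readings.

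If the regulator knows all the costs, a time dependent linear payment is enough. We therefore let the producers know the forward curve of their fuel cost, while the regulator knows only its Gaussian distribution. We fix the renewable capacity and allow every measurable penalty on a producer's own output path. We call *waste* the cost of the part of the ramping which cancels across producers.

The answer is that the waste can be reduced but not kept bounded. For cost curves with a power law spectrum, we find its minimal growth as the tolerated mismatch $\varepsilon$ tends to zero, including the constant. For a Brownian curve the growth is $\varepsilon^{-2/5}$, against $\varepsilon^{-1/2}$ for the penalty of [8]. The leading term does not depend on the carbon tax, on the mean reversion of the weather, or on whether the producers compete.

More can be said when the irradiance is Brownian and the carbon tax is linear. Quadratic penalties are then exactly optimal when the tolerance is small or the price impact is below an explicit threshold. Above the threshold, tiered penalties beat all convex quadratic ones for some tolerances, provided the weather noise is small. Convex penalties settled instant by instant, such as tolerance bands, never improve on the exponent $1/2$.

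The closest earlier work is Weitzman's [19]. In a static model where the reward of a firm depends only on its own output, he showed that a regulator ignorant of costs should combine a price with a quadratic penalty. When a risk neutral firm acts once, before any noise is realized, noise in the output can often be neutralized at no cost [6]. Our producers react to the noise as it arrives, and this creates the waste.

In continuous time with known costs, linear contracts are optimal in the models of [15], [1] and [13]. Contracts and subsidies for a mean field of agents are studied in [12], [11] and [7]. Private costs are treated in [9] and, for a single contract and two types, in [2], where the value is characterized by a state constrained control problem. Here the private information is infinite dimensional and transfers do not enter the regulator's objective. We are not aware of an earlier bound on the trade-off between aggregate accuracy and waste that covers all path dependent penalties.

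Our proofs borrow from several sources. The link between control energy and relative entropy is taken from [4], [18] and [14]. Perturbing the noise and compensating by a change of measure is Bismut's device [3]. Our key estimate relates response to fluctuations, in the spirit of the inequalities of statistical physics [10]. The allocation over frequencies resembles Gaussian rate distortion theory, which is applied to control in [17]. The square root cost of tracking a diffusion under a quadratic penalty is well known, see [5].

Section 2 presents the model and the regulator's problem. Section 3 gives the main result, Section 4 treats Brownian irradiance, and Section 5 concludes. The proofs are in the appendix.

## 2 Mean Field Model with an Uninformed Regulator

### 2.1 The Producers

The representative producer owns a renewable capacity $R_e>0$ and controls the rate of change $N_t$ of its fuel use $\tilde N_t$. Its production $Q$, irradiance $S$, emission rate $E$ and cumulative pollution $P$ satisfy

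$$
\begin{aligned}
dQ_t&=\kappa_1N_t\,dt+\kappa_2R_e\big(\alpha\cos(\alpha t)\,dt+dS_t\big), & dS_t&=\vartheta(\theta-S_t)\,dt+\sigma_0\,dB_t,\\
dE_t&=\delta N_t\,dt+\sigma_1\,dB'_t, & dP_t&=E_t\,dt,\qquad d\tilde N_t=N_t\,dt,
\end{aligned}
$$

where $B$ and $B'$ are independent Brownian motions. These are the dynamics of [8] when $\vartheta=1$. We take deterministic initial conditions with $S_0=\theta$ and $Q_0=D_0$, and a deterministic demand $D\in C^2[0,T]$. The constants $\kappa_1,\kappa_2,\sigma_0,\delta,c_1,c_3$ are positive, and $\vartheta,\sigma_1,\rho_1,\tau$ are nonnegative. The expected cost is

$$
\mathcal C(N;\bar Q)=\mathbb E\Big[\int_0^T\!\Big(\underbrace{c_1N_t^2}_{\text{Term 1}}+\underbrace{p_t\tilde N_t}_{\text{Term 2}}-\underbrace{c_3\big(\rho_0+\rho_1(D_t-\bar Q_t)\big)Q_t}_{\text{Term 3}}\Big)dt+\underbrace{\tau P_T^2}_{\text{Term 4}}+\underbrace{\Psi(Q-D)}_{\text{Term 5}}\Big].
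$$

Terms 1, 3 and 4 are the ramping cost, the revenue and the carbon tax of [8]. In Term 2, the constant fuel cost $p_1$ of [8] is replaced by a curve $p\in L^2[0,T]$, which the producers learn at time $0$. Term 5 is the imbalance penalty. It may be any Borel function $\Psi:C[0,T]\to\mathbb R$, and [8] uses $\Psi(y)=c_2\int_0^Ty_t^2dt$. As in the analysis of [8], no sign constraint is imposed on the state.

### 2.2 Equilibrium Notions

A control is *admissible* if it is progressively measurable for $(B,B')$, square integrable, and makes $\Psi(Q-D)$ integrable. We write $\bar Q(N)$ for the mean production under $N$.

**Definition 2.1.** An admissible $\hat N$ is a *mean field game (MFG) Nash equilibrium* if it minimizes $N\mapsto\mathcal C(N;\bar Q(\hat N))$. It is a *mean field control (MFC) optimum* if it minimizes $N\mapsto\mathcal C(N;\bar Q(N))$.

We fix one of the two regimes, known to the regulator, and call its solutions *responses*.

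Both regimes reduce to one minimization problem. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,T]$, let $(J\phi)_t=\int_0^t\phi_s\,ds$, and let bars denote expectations. Put

$$
u^\circ_t=\dot D_t-\kappa_2R_e\alpha\cos(\alpha t),\qquad u=\kappa_1N-u^\circ,\qquad \sigma=\kappa_2R_e\sigma_0,\qquad h_t=\frac{\kappa_1(p_1-p_t)}{2c_1}.
$$

The imbalance $Y=Q-D$ is then

$$
Y=Ju+\xi,\qquad d\xi_t=-\vartheta\xi_t\,dt+\sigma\,dB_t,\quad \xi_0=0 .
$$

Set $\beta=\tau\delta^2/c_1$ and $\zeta=(\kappa_1\sigma_1/\delta)\int_0^TB'_t\,dt$, and define the price impact

$$
\rho=\frac{c_3\rho_1\kappa_1^2}{2c_1}\ \text{ (MFG)},\qquad \rho=\frac{c_3\rho_1\kappa_1^2}{c_1}\ \text{ (MFC)}.
$$

A penalty is *regular* if it is convex, continuous and of at most quadratic growth on $C[0,T]$.

**Lemma 2.2.** *There is a continuous linear form $\ell$ on $C[0,T]$, independent of $h$ and $\Psi$, with the following property. If $\Phi=\frac{\kappa_1^2}{2c_1}\Psi+\ell$, then every response minimizes*

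$$
\mathcal J_h(u)=\mathbb E\Big[\tfrac12\|u\|^2+\tfrac\beta2\big(\langle 1,Ju\rangle+\zeta\big)^2+\Phi(Y)\Big]-\langle h,\bar Y\rangle+\tfrac\rho2\|\bar Y\|^2 .
$$

*If the penalty is regular, there is exactly one response for each $h$, and it is Lipschitz in $h$.*

We describe penalties by $\Psi$ or by $\Phi$, whichever is more convenient.

### 2.3 The Regulator's Problem

For $j\ge1$ let

$$
\omega_j=(j-\tfrac12)\frac\pi T,\qquad k_j=\omega_j^{-2},\qquad e_j(t)=\sqrt{2/T}\,\sin(\omega_jt).
$$

The $e_j$ form an orthonormal basis, and we write $y_j=\langle y,e_j\rangle$ for coordinates in it. Under the regulator's prior, the $h_j$ are independent centered Gaussian variables with variances $\gamma_j>0$, where $\sum_j\gamma_j<\infty$. The prior expectation is denoted by $\mathbf E$.

**Definition 2.3.** A *regulation* is a penalty together with a measurable choice of a response $u^h$ for almost every $h$. Its *mismatch* and its *waste* are

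$$
\mathcal M=\mathbf E\int_0^T|\bar Q_t-D_t|^2dt,\qquad \mathcal W=\mathbf E\,w(u^h),\quad\text{where } w(u)=\sigma^{-2}\,\mathbb E\|u-\bar u\|^2 .
$$

For $\varepsilon>0$, the least waste $\mathcal W^*(\varepsilon)$ is the infimum of $\mathcal W$ over all regulations with $\mathcal M\le\varepsilon^2$.

The name comes from the decomposition

$$
c_1\mathbb E\|N\|^2=c_1\|\bar N\|^2+c_1\Big(\frac{\kappa_2\sigma_0R_e}{\kappa_1}\Big)^2w(u). \tag{2.1}
$$

The last term pays for moves that change neither aggregate production nor aggregate emissions.

## 3 Main Theoretical Result

For a bounded sequence $b_j\ge0$, define the quadratic penalty

$$
\Phi_b(y)=\tfrac12\sum_jb_jy_j^2 .
$$

Up to a linear term, the penalty of [8] corresponds to a constant sequence.

**Condition 3.1.** There are $\nu>0$ and $r>1/2$ such that $\gamma_j=\nu^2\omega_j^{-2r}$.

When $r=1$, the curve $h$ is a Brownian motion with volatility $\nu$. We put

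$$
q=2r+4,\qquad I_q=\int_0^1a^{2/q}(1-a)^{-1/q}\,da .
$$

**Theorem 3.2.** *Assume Condition 3.1. In both regimes, the following hold as $\varepsilon\to0$.*

*(i) The least waste over all regulations satisfies*

$$
\mathcal W^*(\varepsilon)\sim\frac{q-1}{2}\Big(\frac{TI_q}{\pi}\Big)^{\frac q{q-1}}\Big(\frac\nu\varepsilon\Big)^{\frac2{q-1}} .
$$

*(ii) This is attained asymptotically by $\Phi_b$ with*

$$
b_j=\frac{\omega_j^2}{2}\Big(\sqrt{1+4(\Omega/\omega_j)^q}-1\Big),\quad\text{for a suitable }\ \Omega\sim\Big(\frac{TI_q\nu^2}{\pi\varepsilon^2}\Big)^{\frac1{q-1}} .
$$

*(iii) If $\Psi(y)$ is restricted to $c_2\|y\|^2$ plus a continuous linear form, with $c_2\ge0$, the least waste is asymptotic to $\frac T2\big(\sum_j\gamma_j\big)^{1/4}\varepsilon^{-1/2}$.*

For a Brownian cost curve, the expressions in (i) and (iii) are approximately

$$
0.58\,(\nu T^3/\varepsilon)^{2/5}\qquad\text{and}\qquad 0.42\,(\nu T^3/\varepsilon)^{1/2}.
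$$

The weights in (ii) decay quickly with the frequency. *The regulator should charge slow imbalances heavily and fast ones very little.*

The lower bound rests on an imitation argument. A producer can behave as if its weather had been slightly different, and burn fuel to make up the difference. The meter then shows a path that could have occurred anyway. This only reweights the law of the output, and the expected penalty is linear in that law, so the penalty adds no curvature against such a deviation. As long as individual outputs are dispersed, the average therefore moves with the fuel cost. *To stop the average from moving, the regulator must make each producer suppress its own noise.*

**Remark 3.3.** Each restriction on the regulator is needed for the waste to diverge. In the three cases below the cost is quadratic, so it splits into a problem for $\bar u$ and a problem for $u-\bar u$.

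(a) If $h=0$ is known, then $\Phi=0$ gives $\bar Y=0$ with finite waste.

(b) If the charge may depend on the aggregate, as the contracts of [11] do, take $\Phi=0$ and add a positive multiple of $\langle\bar Y,Y\rangle$. This raises $\rho$ and leaves the waste unchanged, and $\|\bar Y\|\le\|h\|/\rho$.

(c) If $\vartheta>0$ and the charge may depend on the whole emission path, the regulator observes $A=\xi-(\kappa_1\sigma_1/\delta)B'$. The variable $\|Y\|^2+\frac2\vartheta\int_0^TY\,dA$ has expectation $\mathbb E\|Ju\|^2-\mathbb E\|\xi\|^2$. Using a large multiple of it in place of $\Phi(Y)$ sends $\mathcal M$ to zero, while $\mathcal W\le\beta\,\mathbb E\zeta^2/\sigma^2$.

## 4 Models with Brownian Irradiance and a Linear Tax

In this section $\vartheta=\tau=0$. A carbon tax proportional to $P_T$ is still covered, since it only shifts $p_1$. Condition 3.1 is not required.

Let $f(a)=a-1-\log a$ and $x_j^0=k_j/(1+\rho k_j)$. Define

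$$
F_j(x)=f\Big(\frac{x}{k_j(1-\rho x)}\Big)\quad\text{for }0<x\le x_j^0,
$$

with $F_j(0)=\infty$ and $F_j=0$ beyond $x_j^0$. This is the waste that a quadratic penalty incurs in mode $j$ to obtain $\bar Y_j=xh_j$. Let $\hat F_j$ be the convex envelope of $F_j$, and put

$$
\underline{\mathcal W}(\varepsilon)=\min\Big\{\sum_j\hat F_j(x_j):\ 0\le x_j\le x_j^0,\ \sum_j\gamma_jx_j^2\le\varepsilon^2\Big\}. \tag{4.1}
$$

**Theorem 4.1.** *Assume $\vartheta=\tau=0$.*

*(i) For every $\varepsilon>0$ we have $\mathcal W^*(\varepsilon)\ge\underline{\mathcal W}(\varepsilon)$, and $\mathcal W^*(\varepsilon)\to\underline{\mathcal W}(\varepsilon)$ as $\sigma\to0$.*

*(ii) There is $\varepsilon_0>0$, depending only on $T$, $\rho$ and the prior, with the following property. If $\rho T^2\le2\pi^2$ or $\varepsilon\le\varepsilon_0$, then $\mathcal W^*(\varepsilon)=\underline{\mathcal W}(\varepsilon)$. The infimum is attained by $\Phi_b$ with $b_j=1/x_j-1/x_j^0$, where $(x_j)$ solves (4.1).*

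*(iii) If $\rho T^2>2\pi^2$, there is $\varepsilon>0$ such that, for all small enough $\sigma$, the infimum of the waste over convex continuous quadratic penalties with $\mathcal M\le\varepsilon^2$ is strictly larger than $\mathcal W^*(\varepsilon)$.*

The better penalties in (iii) are convex and tiered: in finitely many slow modes, their curvature alternates between two values. Since $\rho$ doubles under cooperation, *there is a range of price impacts in which quadratic penalties are always optimal against competitors, but not against a cartel.*

The optimal penalties couple imbalances at different dates. Among convex penalties, this coupling is necessary.

**Theorem 4.2.** *Assume $\vartheta=\tau=0$. Let $\Psi(y)$ be $\int_0^T\varphi(t,y_t)\,dt$ plus a continuous linear form, where $\varphi$ is continuous, convex in $y$, and of at most quadratic growth. Then*

$$
1+\mathcal W\ge c\,\mathcal M^{-1/4},
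$$

*where $c>0$ depends only on $T$, $\rho$ and $\gamma_1$.*

This covers tolerance bands, different rates for shortfall and surplus, and rates that vary with the date.

For a Brownian cost curve, (2.1) turns these results into a limit on renewables. *Under a fixed budget for wasted ramping, the largest feasible capacity is of order $\varepsilon^{1/5}$ with the best penalty, and of order $\varepsilon^{1/4}$ with the best convex additive one.*

## 5 Conclusion

We asked whether a penalty on individual output can keep a large population of producers on target without making them fight their own weather. For the Gaussian cost uncertainty of Condition 3.1, it cannot. We found the minimal waste to leading order, together with a quadratic penalty that attains it and has a better exponent than the usual one. With Brownian irradiance and a linear tax, we obtained the exact trade-off for weak price impact or small tolerance, and the threshold beyond which quadratic penalties can fail to be optimal.

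Our results take the renewable capacity as given and assume that the fuel curve is revealed at the start. Endogenous investment, gradually revealed costs and common weather noise are not treated.

## Appendix A. Proofs of Theorems

The functions $\tilde e_j(t)=\sqrt{2/T}\cos(\omega_jt)$ form an orthonormal basis, with $J\tilde e_j=\sqrt{k_j}\,e_j$ and $J^*e_j=\sqrt{k_j}\,\tilde e_j$. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm and $H$ for relative entropy.

We use two known facts, in which $v$ ranges over square integrable processes that are progressive for $B$. By [18, Proposition 1],

$$
H\big(\mathrm{Law}(B+Jv)\,|\,\mathrm{Law}(B)\big)\le\tfrac12\mathbb E\|v\|^2. \tag{A.1}
$$

By the Boué–Dupuis formula [4], in the form of [14, Theorem 1.1], if $\mathcal F(B)$ and $e^{\mathcal F(B)}$ are integrable then

$$
\log\mathbb E e^{\mathcal F(B)}=\sup_v\mathbb E\big[\mathcal F(B+Jv)-\tfrac12\|v\|^2\big]. \tag{A.2}
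$$

### A.1 The Reduced Problem

*Proof of Lemma 2.2.* Multiply $\mathcal C$ by $\kappa_1^2/(2c_1)$. Substitute $\kappa_1N=u+u^\circ$ and $P_T=\text{const}+(\delta/\kappa_1)(\langle1,Ju\rangle+\zeta)$, and note that $J\bar u=\bar Y$. The terms which are linear in $u$ and do not involve $h$ or the price impact are continuous linear forms of $\bar Y$. For instance, $\mathbb E\langle u^\circ,u\rangle=u^\circ_T\bar Y_T-\langle\dot u^\circ,\bar Y\rangle$. Collect them in $\ell$. In the MFC regime, also include the term $\frac\rho2\langle D,\bar Y\rangle$ coming from the price impact.

Write $\mathcal J_h=\mathcal G_h+\frac\rho2\|\bar Y\|^2$. The MFC cost is $\mathcal J_h$ up to a constant. A Nash equilibrium with mean imbalance $\bar y$ minimizes $\mathcal G_h+\rho\langle\bar y,\bar Y\rangle$. Since $\frac12\|\bar Y\|^2\ge\langle\bar y,\bar Y\rangle-\frac12\|\bar y\|^2$, with equality at $\bar Y=\bar y$, it also minimizes $\mathcal J_h$.

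For a regular penalty, $\mathcal J_h$ is continuous and $1$-strongly convex on the Hilbert space of controls. It has a unique minimizer $u$, which is Lipschitz in $h$. Compare $u$ with $u+t(u'-u)$, use the convexity of $\mathcal G_h$, and let $t\downarrow0$. This gives $\mathcal G_h(u')-\mathcal G_h(u)+\rho\langle\bar Y,\bar Y'-\bar Y\rangle\ge0$, which is the Nash condition. ∎

### A.2 Estimates Valid for Every Penalty

Fix a regulation with $\mathcal M<\infty$, and let $U(h)=-\inf_u\mathcal J_h(u)$. The admissible set does not depend on $h$, so $U$ is a supremum of continuous affine functions. The mean $\bar Y$ of a response at $h$ is a subgradient of $U$ at $h$.

**Lemma A.1.** *For almost every $h$ and every $j$, the limit*

$$
\chi_j(h)=\lim_{\eta\to0}\eta^{-2}\big[U(h+\eta e_j)+U(h-\eta e_j)-2U(h)\big]\ge0
$$

*exists, and $\mathcal M\ge\sum_j\gamma_j(\mathbf E\chi_j)^2$.*

*Proof.* On almost every line parallel to $e_j$, the convex function $U$ is finite almost everywhere, hence everywhere. On such a line, $\bar Y_j$ agrees almost everywhere with the nondecreasing right derivative of $U$. The limit $\chi_j$ exists almost everywhere and is the density of the absolutely continuous part of the measure $d\bar Y_j$. The singular part is nonnegative, so Gaussian integration by parts gives $\mathbf E[h_j\bar Y_j]\ge\gamma_j\mathbf E\chi_j$. By Cauchy–Schwarz, $\mathbf E\bar Y_j^2\ge\gamma_j(\mathbf E\chi_j)^2$. Sum over $j$. ∎

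Let $u$ be the response at $h$. Write the projection of $u_t$ on the first Wiener chaos of $B$ as $\sigma\int_0^tG(t,s)\,dB_s$. The kernel $G$ vanishes for $s>t$, and the corresponding operator satisfies

$$
\|G\|_{HS}^2\le w(u).
$$

With $\iota=J^*1$, define the operators

$$
(V\phi)_t=\vartheta\int_0^te^{-\vartheta(t-s)}\phi_s\,ds,\qquad L=\mathrm{Id}-V,\qquad \Lambda=L+G,\qquad \Gamma=\mathrm{Id}+\beta\,\iota\otimes\iota .
$$

Shifting $B$ by $\sigma^{-1}J\phi$ shifts $\xi$ by $JL\phi$. We have $L^*\Gamma G=G-V^*G+\beta(L^*\iota)\otimes(G^*\iota)$. For $t<s$, the kernel of this operator is therefore $\sum_{i=1}^2\mathsf f_i(t)\mathsf g_i(s)$, where

$$
\mathsf f_1(t)=e^{\vartheta t},\quad \mathsf g_1=-\vartheta\,G^*(e^{-\vartheta\,\cdot}),\qquad \mathsf f_2=L^*\iota,\quad \mathsf g_2=\beta\,G^*\iota .
$$

Finally, set

$$
\mathcal N(\phi)=\langle L\phi,\Gamma L\phi\rangle+2\sum_{i=1}^2\iint_{t<s}\mathsf f_i(t)\mathsf g_i(s)\phi_t\phi_s\,dt\,ds+\rho\|J\Lambda\phi\|^2 .
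$$

**Lemma A.2 (Imitation).** *For almost every $h$, every $j$ and every $\phi\in L^2[0,T]$,*

$$
\chi_j(h)\ge2\langle e_j,J\Lambda\phi\rangle-\mathcal N(\phi).
$$

*Proof.* By continuity we may take $\phi$ smooth. We regard processes as functionals of $(B,B')$.

**Step 1: the deviation.** Let $X_t=\sigma^{-1}\int_0^t\phi\,dB$, and let $T_n$ be the first time that $|X|$ reaches $n$. Put $X^n_t=X_{t\wedge T_n}$ and $\phi^n=\phi\mathbf 1_{[0,T_n]}$. For $|\eta|\le1/(2n)$, define

$$
Z_t=1+\eta X^n_t\in[\tfrac12,\tfrac32],\qquad v_t=\eta\phi^n_t/Z_t .
$$

The equation $\hat B=B+\sigma^{-1}Jv(\hat B)$ has a unique strong solution. Indeed, it amounts to solving the Lipschitz equation

$$
d\hat X_t=\sigma^{-1}\phi_t\,dB_t+\sigma^{-2}\eta\phi_t^2(1+\eta\hat X_t)^{-1}dt
$$

until $|\hat X|$ reaches $n$. By Girsanov's theorem, the law of $(\hat B,B')$ has density $Z_T$ with respect to that of $(B,B')$.

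Consider the control $u^\eta=(u+Lv)(\hat B,B')$. Since $\xi(\hat B)=\xi(B)+JLv(\hat B)$, its imbalance is $Y(\hat B,B')$, where $Y$ is the imbalance under $u$. It is admissible because $Z_T$ and $v$ are bounded.

**Step 2: its cost.** Put $y^n=\mathbb E[X^n_TY]$ and $\Xi=L^*(\Gamma u+\beta\zeta\iota)$. Expanding the squares gives

$$
\begin{aligned}
\mathcal J_{h+\eta e_j}(u^\eta)={}&\mathbb E\Big[Z_T\Big(\tfrac12\|u\|^2+\tfrac\beta2(\langle\iota,u\rangle+\zeta)^2+\Phi(Y)\Big)\Big]+\mathbb E\Big[Z_T\Big(\langle\Xi,v\rangle+\tfrac12\langle Lv,\Gamma Lv\rangle\Big)\Big]\\
&-\langle h+\eta e_j,\bar Y+\eta y^n\rangle+\tfrac\rho2\|\bar Y+\eta y^n\|^2 .
\end{aligned}
$$

The first expectation is the only one containing $\Phi$, and it is affine in $\eta$. In the second one,

$$
Z_Tv_t=\eta\phi^n_t+\eta^2\phi^n_t(X^n_T-X^n_t)+O(\eta^3),
$$

uniformly for fixed $n$. Hence $\mathcal J_{h+\eta e_j}(u^\eta)$ is the sum of $\mathcal J_h(u)$, a term linear in $\eta$, and $\frac12\eta^2\mathcal D_n+O(\eta^3)$, where

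$$
\mathcal D_n=2\,\mathbb E\!\int_0^T\!\Xi_t\phi^n_t(X^n_T-X^n_t)\,dt+\mathbb E\langle L\phi^n,\Gamma L\phi^n\rangle+\rho\|y^n\|^2-2\langle e_j,y^n\rangle .
$$

We have $U(h)=-\mathcal J_h(u)$ and $U(h\pm\eta e_j)\ge-\mathcal J_{h\pm\eta e_j}(u^{\pm\eta})$. It follows that $\chi_j(h)\ge-\mathcal D_n$.

**Step 3: the limit.** As $n\to\infty$, we have $\mathbb E\sup_t|X^n_t-X_t|^2\to0$ and $\phi^n\to\phi$ boundedly. Thus $y^n\to\mathbb E[X_TY]=J\Lambda\phi$. Since $\zeta$ is independent of $B$,

$$
\mathbb E[\Xi_t(X_T-X_t)]=\int_t^T(L^*\Gamma G)(t,s)\phi_s\,ds .
$$

Therefore $\mathcal D_n\to\mathcal N(\phi)-2\langle e_j,J\Lambda\phi\rangle$. ∎

**Lemma A.3.** *Let $v$ be centered, square integrable and progressive for $B$, and let $\psi_1,\dots,\psi_n$ be orthonormal. The covariance matrix $\mathsf A$ of the variables $\int\psi_i\,d(B+Jv)$ is positive definite, and $\operatorname{tr}f(\mathsf A)\le\mathbb E\|v\|^2$.*

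*Proof.* When $v=0$, the vector is standard Gaussian. By (A.1) and data processing, its relative entropy with respect to that law is at most $\frac12\mathbb E\|v\|^2$. Among centered laws with covariance $\mathsf A$, this relative entropy is smallest for the Gaussian, where it equals $\frac12\operatorname{tr}f(\mathsf A)$. ∎

Taking $v_t=\int_0^t(G-V)(t,s)\,dB_s$ and $\psi_i=\tilde e_i$, we obtain for every $n$

$$
\operatorname{tr}f(\mathsf A)\le\|G-V\|_{HS}^2,\qquad \mathsf A=\big(\langle\Lambda^*\tilde e_i,\Lambda^*\tilde e_j\rangle\big)_{i,j\le n}. \tag{A.3}
$$

### A.3 Responses to Convex Penalties

**Lemma A.4.** *Assume $\vartheta=\tau=0$ and let $\Phi$ be regular. Let $u$ be the response at $h$, put $\tilde h=h-\rho\bar Y$, and let $\mathbb W$ be the law of $\sigma B$.*

*(a) The control $u$ is progressive for $B$, and the law of $Y$ is*

$$
\mu(dy)\propto\exp\big(\sigma^{-2}(\langle\tilde h,y\rangle-\Phi(y))\big)\,\mathbb W(dy).
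$$

*(b) If $\sigma^2\Sigma$ is the covariance operator of $Y$, the derivative of $h\mapsto\bar Y$ is $\Sigma(\mathrm{Id}+\rho\Sigma)^{-1}$, and $\|\Sigma\|\le k_1$.*

*(c) Suppose that $\Phi(y)=\sum_j\varphi_j(y_j)$ differs from some $\Phi_b$ in finitely many terms. If $\mathsf p_j$ is the density of $Y_j/\sigma$, then $w(u)=\sum_jw_j$, where*

$$
w_j=\frac{\operatorname{Var}(\mathsf p_j)}{k_j}+\log(2\pi k_j)+2\int\mathsf p_j\log\mathsf p_j .
$$

*Proof.* (a) By the last step in the proof of Lemma 2.2, $u$ is the unique minimizer of $\mathbb E[\frac12\|u\|^2+\Phi(Y)-\langle\tilde h,Y\rangle]$. Conditioning on $B$ cannot increase this cost, so $u$ depends only on $B$.

Let $\mathcal Z$ be the normalizing constant of $\mu$, which is finite because $\Phi$ has a continuous affine minorant. By (A.2), the minimal cost is $-\sigma^2\log\mathcal Z$. By (A.1), the cost of $u$ is at least $\sigma^2H(\mathrm{Law}(Y)|\mu)-\sigma^2\log\mathcal Z$. Hence $Y$ has law $\mu$, and (A.1) is an equality:

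$$
\mathbb E\|u\|^2=2\sigma^2H(\mu|\mathbb W).
$$

(b) The mean of $\mu$ is a smooth function of $\tilde h$ with derivative $\Sigma$. By strong convexity, the minimizer in (a) is $\sqrt{k_1}$-Lipschitz in $\tilde h$. Since $\|J\|=\sqrt{k_1}$, this gives $\|\Sigma\|\le k_1$. The formula for the derivative follows from $h=\tilde h+\rho\bar Y$ and the inverse function theorem.

(c) Under $\mathbb W$ the coordinates are independent with laws $N(0,\sigma^2k_j)$, and the density of $\mu$ factorizes. So $H(\mu|\mathbb W)$ is the sum of the relative entropies of the coordinates. Subtracting $\|\bar u\|^2=\sum_j\bar Y_j^2/k_j$ from $\mathbb E\|u\|^2$ gives the formula. ∎

A Gaussian density with variance $ak_j$ has $w_j=f(a)$. Thus, when $\vartheta=\tau=0$ and $a_j=(1+b_jk_j)^{-1}$, the response to $\Phi_b$ satisfies

$$
\bar Y_j=\frac{h_j}{\omega_j^2+b_j+\rho},\qquad \operatorname{Var}Y_j=\sigma^2k_ja_j,\qquad w(u)=\sum_jf(a_j). \tag{A.4}
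$$

**Lemma A.5.** *Let $\vartheta,\tau\ge0$ be arbitrary. Put $a_j=(1+b_jk_j)^{-1}$ and $\epsilon_b=(\rho+\beta T)\sup_jk_ja_j$. The response to $\Phi_b$ satisfies*

$$
\Big|\sqrt{\mathcal M}-\Big(\sum_j\gamma_jk_j^2a_j^2\Big)^{1/2}\Big|\le\epsilon_b\sqrt{\mathcal M},\qquad \Big|\sqrt{\mathcal W}-\Big(\sum_jf(a_j)\Big)^{1/2}\Big|\le C,
$$

*where $C$ does not depend on $b$. Adding a continuous linear form to $\Phi_b$ leaves $\mathcal W$ unchanged and cannot decrease $\mathcal M$.*

*Proof.* The functional $\mathcal J_h$ is quadratic, so it splits into a function of $\bar u$ and a function of $u-\bar u$. The first order condition for $\bar u$ is

$$
\bar Y=\mathsf K\big(h-\rho\bar Y-\beta\langle1,\bar Y\rangle1\big),\qquad \mathsf Ke_j=k_ja_je_j .
$$

Hence $\|\bar Y-\mathsf Kh\|\le\epsilon_b\|\bar Y\|$, which gives the first bound. A linear form affects only the problem for $\bar u$, and it adds a fixed vector to the linear map $h\mapsto\bar Y$. Since $h$ is centered, this proves the last assertion.

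For the centered part, put $v=u-\bar u-\vartheta\xi$, so that $Y-\bar Y=Jv+\sigma B$. Among centered controls, $v$ minimizes

$$
\mathcal J^0(v)+\vartheta\,\mathbb E\langle v,\xi\rangle+\tfrac\beta2\mathbb E\big(\langle1,Jv+\sigma B-\xi\rangle+\zeta\big)^2,
$$

where $\mathcal J^0(v)=\mathbb E[\frac12\|v\|^2+\Phi_b(Jv+\sigma B)]$. Let $v^0$ minimize $\mathcal J^0$, and put $Y^0=Jv^0+\sigma B$. By (A.4), $v^0$ is centered, $\mathbb E\|v^0\|^2=\sigma^2\sum_jf(a_j)$, and $\mathbb E\|Y^0\|^2\le\sigma^2\sum_jk_j$. Strong convexity and the optimality of $v$ give

$$
\tfrac12\mathbb E\|v-v^0\|^2\le\mathcal J^0(v)-\mathcal J^0(v^0)\le\vartheta\,\mathbb E\langle v^0-v,\xi\rangle+\tfrac\beta2\mathbb E\big(\langle1,Y^0-\xi\rangle+\zeta\big)^2 .
$$

So $\mathbb E\|v-v^0\|^2$ is bounded uniformly in $b$, and the second bound follows from the triangle inequality. ∎

### A.4 Proof of Theorem 3.2

**Step 1: the candidate.** For $z>0$, let $a(z)\in(0,1)$ solve $(1-a)/a^2=z^{-q}$. For $\Omega\ge2$, put

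$$
a_j=a(\omega_j/\Omega),\qquad m_j=1/a_j-1,\qquad \varepsilon_\Omega^2=\sum_j\gamma_jk_j^2a_j^2 .
$$

The sequence $m_j$ is decreasing, and the weights in (ii) are $b_j=m_j/k_j$. They are bounded because $q>2$. The definition of $a_j$ gives

$$
\frac{m_j}{k_j}=\frac{\Omega^q}{\nu^2}\gamma_jk_ja_j,\qquad \varepsilon_\Omega^2=\frac{\nu^2}{\Omega^q}\sum_j(1-a_j). \tag{A.5}
$$

The inverse of $a(\cdot)$ is $z(a)=a^{2/q}(1-a)^{-1/q}$. Fubini's theorem and an integration by parts yield

$$
\int_0^\infty(1-a(z))\,dz=I_q,\qquad \int_0^\infty f(a(z))\,dz=\int_0^1z(a)\frac{1-a}{a}\,da=\frac{q-1}2I_q .
$$

Both integrands are monotone in $z$, so their Riemann sums converge. As $\Omega\to\infty$,

$$
\sum_j(1-a_j)\sim\frac{TI_q}\pi\Omega,\qquad \sum_jf(a_j)\sim\frac{q-1}2\,\frac{TI_q}\pi\Omega,\qquad \varepsilon_\Omega^2\sim\frac{TI_q}\pi\nu^2\Omega^{1-q}. \tag{A.6}
$$

Since $\sup_jk_ja_j\to0$, Lemma A.5 gives $\mathcal M\sim\varepsilon_\Omega^2$ and $\mathcal W\sim\sum_jf(a_j)$. Eliminating $\Omega$ proves the upper bound in (i), with the penalties described in (ii).

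For the lower bound, fix a regulation and $\eta\in(0,1)$. Take $h$ for which Lemma A.2 holds, and write $w=w(u^h)$. The constants $C$ and $C_\eta$ below do not depend on the regulation, on $h$ or on $\Omega$.

**Step 2: removing a few directions.** We construct a closed subspace $\mathcal H\subset L^2[0,T]$ of codimension $d\le C_\eta\sqrt{1+w}$ on which $\mathcal N(\phi)\le(1+\eta)\|\phi\|^2$. Let $l\ge1$ be an integer. We treat the three terms of $\mathcal N$ in turn.

The operator $L^*\Gamma L-\mathrm{Id}$ is fixed and compact. So $C_\eta$ linear conditions ensure that $\langle L\phi,\Gamma L\phi\rangle\le(1+\eta/2)\|\phi\|^2$.

For $i=1,2$, split $[0,T]$ into at most $2l$ intervals $\Delta$ with $|\Delta|\le T/l$ and $\int_\Delta\mathsf g_i^2\le\|\mathsf g_i\|^2/l$. Impose $\int_\Delta\mathsf f_i\phi=0$ on each of them. For $s\in\Delta$ we then have $|\int_0^s\mathsf f_i\phi|\le\|\mathsf f_i\|_\infty\sqrt{T/l}\,\|\phi\|_{L^2(\Delta)}$. Since $\|\mathsf g_i\|\le C\sqrt w$, summing over the intervals gives

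$$
\Big|\iint_{t<s}\mathsf f_i(t)\mathsf g_i(s)\phi_t\phi_s\,dt\,ds\Big|\le\frac{\sqrt T\,\|\mathsf f_i\|_\infty\|\mathsf g_i\|}{l}\|\phi\|^2\le\frac{C\sqrt w}{l}\|\phi\|^2 .
$$

Finally, impose $\langle\Lambda\phi,\tilde e_j\rangle=0$ for $j\le l$. Then

$$
\|J\Lambda\phi\|^2\le k_{l+1}\|\Lambda\|^2\|\phi\|^2\le C(1+w)l^{-2}\|\phi\|^2 .
$$

It suffices to take $l=\lceil C_\eta\sqrt{1+w}\,\rceil$.

Let $\Pi$ be the orthogonal projection on $\mathcal H$. Maximizing over $\phi\in\mathcal H$ in Lemma A.2 gives

$$
(1+\eta)\chi_j\ge k_j\|\Pi\Lambda^*\tilde e_j\|^2. \tag{A.7}
$$

**Step 3: a determinant bound.** Fix $n>d$ and let $\mathsf A$ be as in (A.3). Put

$$
\mathsf A'=\big(\langle\Pi\Lambda^*\tilde e_i,\Pi\Lambda^*\tilde e_j\rangle\big)_{i,j\le n},\qquad \mathsf M=\operatorname{diag}(m_1,\dots,m_n).
$$

The matrix $\mathsf M^{1/2}(\mathsf A-\mathsf A')\mathsf M^{1/2}$ has rank at most $d$. Let $\Pi'$ be the orthogonal projection on its kernel, and put $\mathsf M'=\mathsf M^{1/2}\Pi'\mathsf M^{1/2}\le\mathsf M$. Then

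$$
\operatorname{tr}(\mathsf M\mathsf A')\ge\operatorname{tr}(\mathsf M'\mathsf A')=\operatorname{tr}(\mathsf M'\mathsf A).
$$

Applying $\operatorname{tr}f\ge0$ to $(\mathrm{Id}+\mathsf M')^{1/2}\mathsf A(\mathrm{Id}+\mathsf M')^{1/2}$ gives

$$
\operatorname{tr}f(\mathsf A)+\operatorname{tr}(\mathsf M'\mathsf A)\ge\log\det(\mathrm{Id}+\mathsf M')\ge\sum_{d<j\le n}\log(1+m_j).
$$

The last step is Weyl's eigenvalue inequality, since $\mathsf M-\mathsf M'$ has rank at most $d$. By (A.3), $\operatorname{tr}f(\mathsf A)\le(1+\eta)w+C_\eta$. Using (A.7) and letting $n\to\infty$, we get

$$
(1+\eta)\Big(w+\sum_j\frac{m_j}{k_j}\chi_j\Big)+C_\eta\ge\sum_j\log(1+m_j)-d\log(1+m_1).
$$

Now $d\log(1+m_1)\le C_\eta\sqrt{1+w}\,\log\Omega\le\eta w+C_\eta\log^2\Omega$. Also $\log(1+m_j)=f(a_j)+1-a_j$. Therefore

$$
(1+2\eta)w+(1+\eta)\sum_j\frac{m_j}{k_j}\chi_j\ge\sum_jf(a_j)+\sum_j(1-a_j)-C_\eta\log^2\Omega. \tag{A.8}
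$$

**Step 4: averaging.** Every small $\varepsilon$ equals $\varepsilon_\Omega$ for some $\Omega$, and $\Omega\to\infty$ as $\varepsilon\to0$. If $\mathcal M\le\varepsilon_\Omega^2$, then (A.5), Cauchy–Schwarz and Lemma A.1 give

$$
\sum_j\frac{m_j}{k_j}\mathbf E\chi_j\le\frac{\Omega^q}{\nu^2}\,\varepsilon_\Omega\sqrt{\mathcal M}\le\sum_j(1-a_j).
$$

Averaging (A.8) over $h$ yields

$$
(1+2\eta)\mathcal W\ge\sum_jf(a_j)-\eta\sum_j(1-a_j)-C_\eta\log^2\Omega .
$$

Take the infimum over regulations and use (A.6). Letting $\Omega\to\infty$ and then $\eta\to0$ completes the proof of (i) and (ii).

**Step 5: constant weights.** By Lemma A.5, the best choice of the linear form gives $\Phi=\frac b2\|y\|^2$ with a constant $b\ge0$. Then $a_j=\omega_j^2/(\omega_j^2+b)$. The same lemma shows that $\mathcal M$ stays away from zero while $b$ is bounded. As $b\to\infty$, it gives $\mathcal M\sim b^{-2}\sum_j\gamma_j$ and

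$$
\mathcal W\sim\frac{T\sqrt b}\pi\int_0^\infty\Big(\log(1+z^{-2})-\frac1{1+z^2}\Big)dz=\frac{T\sqrt b}2 .
$$

Eliminating $b$ proves (iii). ∎

### A.5 Proof of Theorem 4.1

**Step 1: the functions $F_j$.** For $0<x<x_j^0$, put $a=x/(k_j(1-\rho x))$, which increases from $0$ to $1$. Then

$$
-F_j'(x)=\frac{(1/a-1)(1+\rho k_ja)^2}{k_j}=\frac{1/x-1/x_j^0}{(1-\rho x)^2}. \tag{A.9}
$$

The derivative of this expression in $a$ has the sign of $\rho k_ja(1-2a)-1$. So $F_j$ is convex if and only if $\rho k_j\le8$. This holds for all but finitely many $j$. Since $k_1=4T^2/\pi^2$, it holds for every $j$ exactly when $\rho T^2\le2\pi^2$.

In all cases $\hat F_j=F_j$ near $0$. Indeed, $F_j$ is nonnegative, it is convex near $0$, and its tangent at $x$ vanishes at $x+F_j(x)/|F_j'(x)|$, which tends to $0$ with $x$. Each point where $\hat F_j<F_j$ therefore lies in an interval $(x^-,x^+)$ with $0<x^-<x^+\le x_j^0$, on which $\hat F_j$ is affine and at whose ends $\hat F_j=F_j$. The slope on such an interval is strictly negative.

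The convex program (4.1) has a finite value, and it has a minimizer by compactness and lower semicontinuity. It is strictly feasible, so there is a multiplier $\lambda\ge0$ such that each $x_j$ minimizes $\hat F_j(x)+\lambda\gamma_jx^2$. When $\rho k_j\le8$, (A.9) gives $1/x_j-1/x_j^0\le2\lambda\gamma_jk_j$. Hence the weights $b_j=1/x_j-1/x_j^0$ are bounded.

**Step 2: a spectral inequality.** Let $\Sigma\ge0$ be a compact operator. Suppose that for every $n$ the matrix

$$
\mathsf A_n=\big(\langle e_i,\Sigma e_j\rangle/\sqrt{k_ik_j}\big)_{i,j\le n}
$$

satisfies $\operatorname{tr}f(\mathsf A_n)\le w$. Let $\mathfrak m_j$ be the spectral measure of $\Sigma(\mathrm{Id}+\rho\Sigma)^{-1}$ at $e_j$. We claim that

$$
\sum_j\int F_j\,d\mathfrak m_j\le w. \tag{A.10}
$$

Let $\Sigma_n$ be the compression of $\Sigma$ to the span of $e_1,\dots,e_n$, and define $\mathfrak m_j^n$ from $\Sigma_n$ in the same way. We have $\log\det\mathsf A_n=\operatorname{tr}\log\Sigma_n-\sum_{j\le n}\log k_j$, and $f(z/k_j)\ge F_j(z/(1+\rho z))$ for $z>0$. Consequently

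$$
\operatorname{tr}f(\mathsf A_n)=\sum_{j\le n}\big\langle e_j,f(\Sigma_n/k_j)e_j\big\rangle\ge\sum_{j\le n}\int F_j\,d\mathfrak m^n_j .
$$

Since $\Sigma_n\to\Sigma$ in norm, $\mathfrak m_j^n\to\mathfrak m_j$ weakly. The $F_j$ are nonnegative and lower semicontinuous, so (A.10) follows.

**Step 3: the lower bound and part (ii).** Here $V=0$ and $\mathcal N(\phi)=\|\phi\|^2+\rho\|J\Lambda\phi\|^2$. Take $\Sigma=J\Lambda\Lambda^*J^*$. Maximizing over $\phi$ in Lemma A.2 gives

$$
\chi_j\ge\langle e_j,\Sigma(\mathrm{Id}+\rho\Sigma)^{-1}e_j\rangle=\int x\,\mathfrak m_j(dx).
$$

By (A.3), Step 2 applies with $w=w(u^h)$. The functions $\hat F_j$ are convex and nonincreasing, so Jensen's inequality gives $w(u^h)\ge\sum_j\hat F_j(\chi_j(h))$. A second application gives $\mathcal W\ge\sum_j\hat F_j(\mathbf E\chi_j)$. If $\mathcal M\le\varepsilon^2$, Lemma A.1 shows that the numbers $\min(\mathbf E\chi_j,x_j^0)$ are feasible in (4.1). Hence $\mathcal W^*(\varepsilon)\ge\underline{\mathcal W}(\varepsilon)$.

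By (A.4), the penalty in (ii) has $\mathcal M=\sum_j\gamma_jx_j^2$ and $\mathcal W=\sum_jF_j(x_j)$. It is therefore optimal whenever $F_j(x_j)=\hat F_j(x_j)$ for all $j$. By Step 1, this holds if $\rho T^2\le2\pi^2$. It also holds for small $\varepsilon$, because $x_j\le\varepsilon/\sqrt{\gamma_j}$ and only finitely many $F_j$ are nonconvex.

**Step 4: tiered penalties.** Fix $\varepsilon'<\varepsilon$ and let $(x_j)$ solve (4.1) for $\varepsilon'$. We construct $\Phi(y)=\sum_j\varphi_j(y_j)$. If $F_j(x_j)=\hat F_j(x_j)$, take $\varphi_j(y)=\frac12b_jy^2$. For each of the finitely many other indices, Step 1 provides $t\in(0,1)$ with

$$
x_j=tx^-+(1-t)x^+,\qquad \hat F_j(x_j)=tF_j(x^-)+(1-t)F_j(x^+).
$$

Let $\Theta$ be the continuous piecewise linear function with $\Theta(0)=0$ whose slope has period $\eta$, and equals $x^-$ on a fraction $t$ of each period and $x^+$ on the rest. Define $\varphi_j(0)=0$ and

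$$
\varphi_j'(y)=\Theta^{-1}(y)-y/x_j^0 .
$$

Then $\varphi_j''$ takes the two values $1/x^\pm-1/x_j^0\ge0$, so $\Phi$ is regular.

By Lemma A.4, $Y_j$ has a density proportional to $\exp(-\sigma^{-2}(g(y)-\tilde h_jy))$, where $g'(y)=\Theta^{-1}(y)-\rho y$. Let $y^*$ be its mode. The density of $(Y_j-y^*)/\sigma$ is proportional to $e^{-g_\sigma(z)}$, where

$$
g_\sigma(z)=\frac{g(y^*+\sigma z)-g(y^*)-\sigma zg'(y^*)}{\sigma^2},\qquad \frac{z^2}{2k_j}\le g_\sigma(z)\le\frac{z^2}{2x^-}.
$$

It follows that $w_j$ is bounded and $\bar Y_j=y^*+O(\sigma)$, uniformly in $h$. Since $g'(y^*)=h_j-\rho\bar Y_j$, both $y^*$ and $\bar Y_j$ equal $\Theta(h_j)+O(\sigma)$.

If $h_j$ is not a corner of $\Theta$, then $g_\sigma(z)\to\frac12(1/\Theta'(h_j)-\rho)z^2$ as $\sigma\to0$. Dominated convergence gives $w_j\to F_j(\Theta'(h_j))$, and hence

$$
\mathbf Ew_j\to\mathbf EF_j(\Theta'(h_j)),\qquad \mathbf E\bar Y_j^2\to\mathbf E\,\Theta(h_j)^2 .
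$$

As the period $\eta$ tends to $0$, these limits tend to $\hat F_j(x_j)$ and $\gamma_jx_j^2$. Thus $\limsup_{\sigma\to0}\mathcal W^*(\varepsilon)\le\underline{\mathcal W}(\varepsilon')$. The function $\underline{\mathcal W}$ is finite and convex on $(0,\infty)$, hence continuous. Letting $\varepsilon'\uparrow\varepsilon$ completes the proof of (i).

**Step 5: part (iii).** Let $\Phi$ be a convex continuous quadratic penalty. The problem splits as in Lemma A.5, so the waste and the covariance $\sigma^2\Sigma$ of $Y$ do not depend on $h$. Lemma A.3, with $v=(u-\bar u)/\sigma$ and $\psi_i=\tilde e_i$, shows that Step 2 applies to this $\Sigma$ with $w=\mathcal W$. By Lemma A.4(b), $\bar Y$ is affine in $h$, and

$$
\mathcal M\ge\sum_j\gamma_j\|\Sigma(\mathrm{Id}+\rho\Sigma)^{-1}e_j\|^2=\sum_j\gamma_j\int x^2\,\mathfrak m_j(dx).
$$

Therefore, for every $\lambda>0$,

$$
\mathcal W+\lambda\mathcal M\ge\sum_j\min_x\big(F_j(x)+\lambda\gamma_jx^2\big). \tag{A.11}
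$$

If $\rho T^2>2\pi^2$, choose $x_1$ with $\hat F_1(x_1)<F_1(x_1)$, and let $\lambda=-\hat F_1'(x_1)/(2\gamma_1x_1)>0$. Then $x_1$ is the unique minimizer of $\hat F_1(x)+\lambda\gamma_1x^2$. The minimum of $F_1(x)+\lambda\gamma_1x^2$ is attained, so it exceeds that of $\hat F_1(x)+\lambda\gamma_1x^2$ by some $c_0>0$.

For $j\ge2$, let $x_j\le x_j^0$ minimize $\hat F_j(x)+\lambda\gamma_jx^2$, and put $\varepsilon^2=\sum_j\gamma_jx_j^2$. By (A.11), every convex continuous quadratic penalty with $\mathcal M\le\varepsilon^2$ satisfies

$$
\mathcal W\ge\sum_j\hat F_j(x_j)+c_0\ge\underline{\mathcal W}(\varepsilon)+c_0 .
$$

Neither $c_0$ nor $\varepsilon$ depends on $\sigma$, so (iii) follows from (i). ∎

### A.6 Proof of Theorem 4.2

The penalty is regular. Fix $h$, write $w=w(u^h)$, and let $\sigma^2\Sigma(t,s)$ be the covariance of $Y_t$ and $Y_s$.

We first show that $\Sigma(t,s)\ge0$. In the density of Lemma A.4(a), replace the integral of $\varphi$ by a dyadic Riemann sum, and evaluate the linear terms on the piecewise linear interpolation of the path. The values of the path on the grid then have a log-supermodular density, since the only mixed terms in its logarithm are positive multiples of products of neighboring values. Under such a density, increasing functions are nonnegatively correlated, by the FKG inequality [16]. Convexity and continuity give $\varphi(t,y)\ge-C(1+|y|)$, so we may pass to the limit by dominated convergence. The claim follows at dyadic times, and then everywhere by continuity.

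Let $n=\lceil6(1+w)\rceil$, and split $[T/2,T]$ into $n$ intervals $\Delta_i=[t_i,t_i+l]$ of length $l=T/(2n)$. Put

$$
\psi_i(t)=\sqrt{2/l}\,\sin\big(\pi(t-t_i)/l\big)\mathbf 1_{\Delta_i}(t).
$$

Apply Lemma A.3 with $v=(u-\bar u)/\sigma$. By Jensen's inequality, $f(\operatorname{tr}\mathsf A/n)\le w/n<1/6<f(1/2)$. Hence $\operatorname{tr}\mathsf A\ge n/2$.

Integration by parts gives $\mathsf A_{ii}=\langle\dot\psi_i,\Sigma\dot\psi_i\rangle$. The kernel of $\Sigma$ is nonnegative, $e_1\ge0$ on $[0,T]$, and $e_1\ge T^{-1/2}$ on $[T/2,T]$. Thus

$$
\frac n2\le\operatorname{tr}\mathsf A\le\frac{2\pi^2}{l^3}\sum_i\iint_{\Delta_i\times\Delta_i}\Sigma(t,s)\,dt\,ds\le\frac{2\pi^2T}{l^3}\langle e_1,\Sigma e_1\rangle .
$$

By Lemma A.4(b) and $n\le7(1+w)$,

$$
\chi_1(h)\ge\frac{\langle e_1,\Sigma e_1\rangle}{1+\rho k_1}\ge\frac{T^2}{32\pi^2(1+\rho k_1)\,n^2}\ge\frac{c'}{(1+w)^2},
$$

where $c'>0$ depends only on $T$ and $\rho$. Lemma A.1 and Jensen's inequality now give $\sqrt{\mathcal M}\ge c'\sqrt{\gamma_1}\,(1+\mathcal W)^{-2}$, which is the assertion. ∎
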